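# The Cost of Learning the Verifier Potential Has a Cube-Root Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The decoder that maximizes pass@$k$ under entropy and plausibility budgets is a tilted temperature, and running it requires an unknown verifier potential. We determine what it costs to learn this potential from pass/fail feedback. Suppose that a linear head on $d$ features of the prefix can represent the potential to within $\zeta$ nats. For sequences of length $n$ over a fixed alphabet, we learn the potential and sample the optimal decoder with
$$\mathrm{poly}(n,d)\cdot\exp\!\big(O(\zeta+(\zeta^2d\log 2d)^{1/3})\big)$$
queries. The algorithm needs no demonstrations, no initial estimate and no lower bound on the base model's pass rate. We also prove that every algorithm needs $\exp(\Omega(\zeta+(\zeta^2d)^{1/3}))$ verifier calls in the worst case to find even one passing sequence. Up to logarithms, polynomial cost is therefore possible exactly until $\zeta\approx1/\sqrt d$, whatever the horizon. Finally, we consider a potential that was trained offline and is accurate only on average. Under a Rényi bound of order $1+r\in(1,2]$, sequential decoding costs $\Theta(n^{1+1/r})$ queries. Under a Kullback–Leibler bound it costs $\exp(\Theta(\sqrt n))$.

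## 1 Introduction

A language model that writes code or proofs succeeds when one of its attempts passes a verifier. Papagiannis, Grama and Szpankowski (2026) maximize this success probability, pass@$k$, subject to an entropy floor and a cross-entropy ceiling. Their optimum is the tilted temperature
$$q^\star(w\mid h)\ \propto\ p(w\mid h)^{\lambda}\,e^{\mu V(hw)}.\tag{1}$$
Here $p$ is the base model, $\lambda$ and $\mu$ are the prices of the two constraints, and the verifier potential $V$ is a free energy over all continuations of a prefix. They propose an online Monte Carlo estimator of $V$, whose error bound is exponential in the remaining length, and they experiment with a small head on hidden states. They leave open how to estimate the potential at scale.

There are two obstacles. First, feedback is rare: on a hard prompt, no feasible number of ordinary rollouts contains a pass. Second, a head represents the potential only approximately, and its error can be amplified twice. A fit that is accurate to $\zeta$ on the training prefixes may be wrong by about $\zeta\sqrt d$ elsewhere. Inserting that fit into (1) then commits a new error at each of the $n$ tokens.

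We study two ways of obtaining the potential.

**1.** *Online: learn it from the verifier.* We keep the set of all heads that agree with the labels collected so far. Where these heads roughly agree with one another, their prediction guides a particle filter. Where they disagree, a recursive run of the filter produces a new label. The filter is unbiased however it is guided, so errors in the guide cost particles but do not accumulate. Tolerating a disagreement of $\Delta$ costs $e^{O(\Delta)}$ in particles and $\exp(\tilde O(\zeta^2d/\Delta^2))$ in labels. The two balance at $\Delta^3\approx\zeta^2d$, and we show that this balance is optimal.

**2.** *Offline: use a potential trained beforehand.* Training usually controls an average error. We determine how the cost of decoding depends on which average is controlled.

**Contributions.**

(i) *Learning from terminal feedback (Section 3.1).* Theorem 1 samples $q^\star$ with a misspecified head. The horizon enters only through a polynomial factor.

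(ii) *A matching lower bound (Section 3.2).* Theorem 2 matches the exponent of Theorem 1 up to a factor $O((\log 2d)^{1/3})$. It holds for five tokens, a binary verifier and one head shared by all positions.

(iii) *Average accuracy (Section 3.3).* Theorem 3 gives the optimal dependence on $n$ under Rényi and Kullback–Leibler error bounds.

**Related work.** The closest learning result is by Foster, Mhammedi and Rohatgi (2025). They learn an optimal regularized policy in polynomial time when its value function is exactly linear. Their theorem allows stochastic dynamics, while ours concerns token generation and allows misspecification.

Du, Kakade, Wang and Yang (2020) show that misspecified linear values can make reinforcement learning exponentially hard. Lattimore, Szepesvári and Weisz (2020) trace this to the $\sqrt d$ amplification. For deterministic systems with an optimality gap, Du, Lee, Mahajan and Wang (2020) give a recursive algorithm that succeeds when the error is below about the gap divided by $\sqrt d$. We borrow the shape of their recursion, but assume no gap and cover every error level.

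When a constant-factor approximation of $e^{\mu V}$ is *given*, backtracking and particle filtering sample $q^\star$ efficiently (Sinclair and Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026a). Theorem 1 is given no such approximation. Appendix A discusses further work and the origins of our tools.

## 2 Problem Formulation

Fix a prompt, a finite alphabet $\mathcal W$ with at least two tokens, and a length $n$. For a prefix $h$, let $p(w\mid h)>0$ be the next-token probability. Let $U:\mathcal W^n\to[0,1]$ be the verifier, and let $y^t$ denote the first $t$ tokens of $y$. The prices $\lambda,\mu\ge0$ are given. Put $a(w\mid h)=p(w\mid h)^\lambda$, and let $a(h)$ be the product of these weights along $h$. Define
$$Z(y)=e^{\mu U(y)}\quad(|y|=n),\qquad Z(h)=\sum_{w}a(w\mid h)Z(hw)\quad(|h|<n).\tag{2}$$
For $\mu>0$ we have $\log Z=\mu V$, so $\log Z$ is the potential measured in nats. The decoder (1) has sequence law
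$$q^\star(y)=a(y)Z(y)/Z(\varnothing).$$

A *query* at $h$ returns $U(h)$ if $|h|=n$. Otherwise it returns $p(\cdot\mid h)$ and a feature vector $\chi(h)\in\mathbb R^d$, such as a hidden state. An algorithm is *sequential* if it queries a prefix only after its parent. All our algorithms are sequential.

**Assumption 1 (Approximately linear potential).** The features satisfy $\|\chi(h)\|_2\le1$. There are unknown vectors $\theta_0,\dots,\theta_{n-1}$ of Euclidean norm at most $B$ such that
$$\big|\log Z(h)-\langle\theta_{|h|},\chi(h)\rangle\big|\le\zeta\qquad\text{whenever }|h|<n.$$
The numbers $\zeta\ge0$ and $B\ge1$ are known.

**Remark 1.** If a sampler is within $\varepsilon/k$ of $q^\star$ in total variation (TV), its pass@$k$ is within $\varepsilon$ of that of $q^\star$. The case $\mu=0$ is the power law $q^\star\propto p^\lambda$. Papagiannis et al. show that this law is optimal for perfectly calibrated models, and Theorem 1 covers it too.

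## 3 Main Results

Section 3.1 gives the online algorithm, and Section 3.2 shows that its exponent is optimal. Section 3.3 treats potentials trained offline.

### 3.1 Online Learning of the Potential

Increasing $\zeta$ preserves Assumption 1, so the algorithm takes $\zeta\ge d^{-1/2}$. For an integer $m\ge1$ and an accuracy $\varepsilon\in(0,1)$, set
$$D=\binom{d+m-1}{m},\qquad \tau=(4D+1)^{1/(2m)},\qquad K=e^{5\zeta\tau},\qquad L=\lceil12mD\log(2Bd)\rceil,$$
$$\delta=\frac{\varepsilon^2}{25nL},\qquad N=\Big\lceil2ndK^4\log\frac{4n}\delta\Big\rceil,\qquad R=\Big\lceil2eK^2\log\frac3\varepsilon\Big\rceil .$$

---

**Algorithm 1: Recursive potential estimation and decoding.**

Initialize $\Theta_t=[-B,B]^d$ for each $t<n$.

**Value**$(h)$:

1. Query $h$. If $|h|=n$, return $e^{\mu U(h)}$.
2. Compute the minimum $v_-$ and the maximum $v_+$ of $\langle\theta,\chi(h)\rangle$ over $\theta\in\Theta_{|h|}$.
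3. If $v_+-v_-\le4\zeta\tau$, return $e^{v_+}$.
4. Otherwise *label* $h$: obtain $\hat Z$ from Filter$(h)$, intersect $\Theta_{|h|}$ with $\{\theta:|\langle\theta,\chi(h)\rangle-\log\hat Z|\le2\zeta\}$, and return $\hat Z$.

**Filter**$(h)$:

1. Set $\hat Z=1$ and create $N$ particles $(u_i,g_i)=(h,1)$.
2. Repeat $n-|h|$ times:
   - For all $i,w$, set $g_{iw}=\text{Value}(u_iw)$ and $\omega_{iw}=a(w\mid u_i)\,g_{iw}/g_i$.
   - Multiply $\hat Z$ by $S=\frac1N\sum_{i,w}\omega_{iw}$.
   - Replace the particles by $N$ independent draws, choosing $(u_iw,g_{iw})$ with probability $\omega_{iw}/(NS)$.
3. Return $(\hat Z,u_1)$.

**Decode**:

1. Set $\bar Z=eK\cdot\text{Value}(\varnothing)$.
2. Repeat at most $R$ times: obtain $(\hat Z,y)$ from Filter$(\varnothing)$, and with probability $\min\{1,\hat Z/\bar Z\}$ output $y$ and stop.

Report failure if no trial is accepted, if some $\Theta_t$ becomes empty, or if some position requests more than $L$ labels.

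---

**Theorem 1 (Learning the optimal decoder. Proof in Appendix B).** *Under Assumption 1, for every $m\ge1$, Algorithm 1 makes at most $1+(nL+R)\,nN|\mathcal W|$ queries, and its output is within $\varepsilon$ of $q^\star$ in total variation. For a suitable $m$, the number of queries is at most*
$$n^3\,|\mathcal W|\cdot\mathrm{poly}\big(d,\log(2nB/\varepsilon)\big)\cdot\exp\!\Big(O\big(\zeta+(\zeta^2d\log 2d)^{1/3}\big)\Big).\tag{3}$$
*In particular, it is polynomial when $\zeta=O(\log(2nd)/\sqrt d)$.*

The pass rate of the base model does not appear in (3). The prices enter only through $\log B$. The computation is also polynomial in (3), since each query requires at most two linear programs with $d$ variables and $O(d+L)$ constraints.

Two lemmas carry the proof. The first says that a crude guide yields an accurate label, even if the guide changes during the run.

**Lemma 1 (Filtering with an adaptive guide).** *Suppose that every value returned to a run of* Filter$(h)$ *is within a factor $K$ of the corresponding $Z$, and is exact at length $n$. The values may depend on the whole past. Conditionally on everything before the run,*

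*(a) $\Pr\big(|\log(\hat Z/Z(h))|>d^{-1/2}\big)\le\delta$;*

*(b) $\mathbb E\hat Z^2\le e\,Z(h)^2$;*

*(c) if $h=\varnothing$, then $\mathbb E[\hat Z\,\mathbf 1\{u_1=y\}]=Z(\varnothing)\,q^\star(y)$ for every $y$.*

The second bounds how often the surviving heads can disagree.

**Lemma 2 (Number of disagreements).** *Let $A\ge1$. Suppose $x_1,\dots,x_J$ and $v_1,\dots,v_J$ in $\mathbb R^d$ satisfy $\|x_i\|_2\le1$, $\|v_i\|_2\le A$, and*
$$|\langle v_i,x_i\rangle|\ge\tau,\qquad|\langle v_i,x_j\rangle|\le1\quad\text{for }j<i.$$
*Then $J\le3D\log(1+4A^{2m})$.*

**Remark 2 (Where the cube root comes from).** We have $\tau\le4\sqrt{1+d/m}$ and $\log D=O(m\log 2d)$. The choice $m=1$ gives the familiar $\sqrt d$ amplification and costs $\exp(O(\zeta\sqrt d))$. A larger $m$ spends more labels to obtain a better guide. The bound (3) balances $m\log 2d$ against $\zeta\sqrt{d/m}$.

**Remark 3 (Many prompts).** If several prompts share the heads $\theta_t$, the sets $\Theta_t$ can be carried from one prompt to the next. The $nL$ labeling runs are then paid once in total. Apart from them, each sample costs $O(RnN|\mathcal W|)$ queries, which is quadratic in $n$ up to logarithms.

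### 3.2 An Information-Theoretic Lower Bound

**Theorem 2 (Cube-root lower bound. Proof in Appendix C).** *Let $\zeta>0$ and $d\ge1$, and let $H\ge1$ and $n$ be integers with*
$$H\le\frac{\zeta+(\zeta^2d)^{1/3}}{70},\qquad n\ge3H+8+\max\{0,\log_2(1/\zeta)\}.$$
*There are a base model on five tokens, features in $\mathbb R^d$, prices $\lambda=1$ and $\mu\le7H$, and a family of binary verifiers with the following properties.*

*(i) Each verifier satisfies Assumption 1 with $B=60H$ and $\theta_0=\dots=\theta_{n-1}$.*

*(ii) For each verifier, a sample of $q^\star$ passes with probability at least $9/10$.*

*(iii) Any algorithm that makes at most $Q$ verifier calls and outputs $k$ sequences has pass@$k$ at most $(Q+k)2^{-H}$ on some verifier in the family. This holds even if it knows $p$ and $\chi$ completely.*

Thus sampling $q^\star$ to within TV distance $1/3$ takes at least $2^{H-1}-1$ verifier calls. For horizons as long as Theorem 2 requires, the worst-case cost is $\exp(\tilde\Theta(\zeta+(\zeta^2d)^{1/3}))$, up to polynomial factors.

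**Remark 4 (The hard instance allows corrections).** The usual hard instance hides a password of length $H$, and one wrong token is fatal. Its potential has a jump of order $H$ at each of about $H$ positions. The direct embedding in one shared head then has norm of order $H^{3/2}$, which yields only the exponent $(\zeta^2d)^{1/4}$. In our instance the model can erase what it wrote. A wrong letter changes the potential by $O(1)$, the norm drops to $O(H)$, and the password is just as hard to find.

### 3.3 Offline Potentials with Average Accuracy

Now suppose that a query at $h$ returns a pretrained estimate $f(h)>0$ of $Z(h)$ in place of the features, with $f=Z$ at length $n$. Write $A_t=\sum_{|h|=t}a(h)f(h)$.

**Assumption 2 (Average accuracy of order $r\in[0,1]$).** For every $t$, we have $A_t\le\kappa Z(\varnothing)$ and
$$\mathbb E_{y\sim q^\star}\Big(\frac{Z(y^t)}{f(y^t)}\Big)^r\le\kappa\quad\text{if }r>0,\qquad\quad\mathbb E_{y\sim q^\star}\log^+\frac{Z(y^t)}{f(y^t)}\le\kappa\quad\text{if }r=0.$$

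Compare the law of $y^t$ under $q^\star$ with its estimate $a(h)f(h)/A_t$. Assumption 2 bounds their Rényi divergence of order $1+r$, and also requires $f$ to have the right scale. For $r=0$ it bounds the Kullback–Leibler divergence, which is the training objective of Zhao et al. (2024).

**Theorem 3 (The price of average accuracy. Proof in Appendix D).** *Fix $r\in[0,1]$.*

*(i) For fixed $\mathcal W$, $\kappa$ and $\varepsilon$, a sequential algorithm samples $q^\star$ to within TV distance $\varepsilon$ under Assumption 2. It uses $O(n^{1+1/r})$ queries if $r>0$ and $\exp(O(\sqrt n))$ queries if $r=0$.*

*(ii) For two tokens and a constant $\kappa=\kappa(r)$, there are instances satisfying Assumption 2 on which $q^\star$ passes with probability at least $9/10$. To find a passing sequence with probability $1/2$ on all of them, a sequential algorithm needs $\Omega(n^{1+1/r})$ queries if $r>0$ and $\exp(\Omega(\sqrt n))$ queries if $r=0$.*

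So any positive moment of the ratio $Z/f$ permits polynomial decoding, while a bounded logarithmic loss does not.

**Concluding Remarks and Discussion.** With a linear head, the verifier potential can be learned from terminal feedback alone, and the exponent of the cost depends only on the head's error and dimension. A factor $(\log 2d)^{1/3}$ separates our two exponents. A logarithm of the same origin separates random nearly orthogonal vectors from the rank bound of Alon (2009). Theorem 1 takes the prices as given and assumes accuracy at every prefix. We have not optimized its polynomial factors or tested it experimentally. It would be useful to know whether the tolerated error remains free of the horizon when generation includes random tool outputs.

## Appendix

## A Expanded Related Work

*Learning potentials.* Heng et al. (2020) and Zhao et al. (2024) fit potentials from particle runs. Zhou et al. (2025) prove guarantees when the reward distribution is realizable. Cheng and Weare (2024) obtain relative accuracy for rare events in finite Markov chains, at a cost polynomial in the number of states. Golowich et al. (2026b) use a class containing the exact target to speed up sampling when a constant-factor guide is also available. They also prove a nearly quadratic lower bound for sampling from such a guide.

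*Decoding with a given potential.* Zhu and Lu (2026) study uniform Bellman error. Golowich et al. (2026a) analyze particle filtering under average error, with bounded token-level density ratios and no condition on scale. Their $\chi^2$ bound, which corresponds to $r=1$, uses $O(n^2)$ particles and hence $O(n^3)$ queries. Under a Kullback–Leibler bound alone, their tail estimate and Markov's inequality give $\exp(O(n))$.

*Tools.* Labeling only where the surviving hypotheses disagree comes from Li et al. (2008), and Lemma 2 bounds a two-scale version of the eluder dimension of Russo and Van Roy (2013). Its proof combines the tensor powers used by Alon (2009) and Barvinok (2014) with a determinant exchange argument, as in Bhaskara et al. (2023).

Unbiasedness of particle filters is classical (Del Moral, 2004), and the outer rejection step appears in Golowich et al. (2026a). The random projection in Theorem 2 follows Du, Kakade, Wang and Yang (2020). Factoring a function of tree distance through common ancestors is familiar from radial Schur multipliers (Haagerup et al., 2010). Appendix D uses the size-biased trees of Lyons et al. (1995), and its sampler is close to that of Botev and L'Ecuyer (2019).

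## B Proof of Theorem 1

### B.1 Step 1: Proof of Lemma 1

Call a function $\psi$ on prefixes *harmonic* if $\psi(u)=\sum_wa(w\mid u)\psi(uw)$ whenever $|u|<n$. For such a function, track
$$M^\psi=\frac{\hat Z}{N}\sum_{i=1}^N\frac{\psi(u_i)}{g_i},$$
which starts at $\psi(h)$.

Consider one iteration. Let $\mathcal G$ contain everything that has happened once all the $g_{iw}$ have been returned, including any nested runs. Given $\mathcal G$, the new particles are independent and identically distributed, and
$$\mathbb E[M^\psi_{\rm new}\mid\mathcal G]=\hat Z_{\rm old}\,S\sum_{i,w}\frac{a(w\mid u_i)\,g_{iw}}{g_i\,NS}\cdot\frac{\psi(u_iw)}{g_{iw}}=M^\psi_{\rm old}.\tag{4}$$
The values $g_{iw}$ cancel, so $M^\psi$ is a martingale however they were chosen.

For (c), take $\psi(u)=\mathbf 1\{u\text{ is a prefix of }y\}\,a(y)Z(y)/a(u)$. This function is harmonic, and $\psi(\varnothing)=Z(\varnothing)q^\star(y)$. At the end of the run $g_i=Z(u_i)$, so $M^\psi$ is $\hat Z$ times the fraction of particles equal to $y$. The final particles are identically distributed given $\mathcal G$, which proves (c).

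For (a) and (b), take $\psi=Z$. The martingale ends at $\hat Z$. Each new particle has $Z(u_i)/g_i\in[1/K,K]$. By (4),
$$M^Z_{\rm new}/M^Z_{\rm old}=1+\xi,$$
where, given $\mathcal G$, the variable $1+\xi$ is an average of $N$ independent variables in $[0,K^2]$ with mean one. Hence $\hat Z/Z(h)=\prod_t(1+\xi_t)$, with at most $n$ factors.

Each factor has conditional second moment at most $1+K^2/N$. Since $N\ge nK^2$, this proves (b).

Put $\alpha=d^{-1/2}$. Hoeffding's lemma gives $\mathbb E[e^{s\xi_t}\mid\mathcal G]\le\exp(s^2K^4/(8N))$ for all real $s$. By the Chernoff bound, each of the at most $n+1$ events
$$\Big\{\Big|\sum_t\xi_t\Big|>\frac\alpha2\Big\},\qquad\Big\{|\xi_t|>\frac{\alpha}{2\sqrt n}\Big\}$$
has probability at most $2\exp(-N\alpha^2/(2nK^4))\le\delta/(2n)$. If none occurs, then $|\xi_t|\le1/2$ and so $|\log(1+\xi_t)-\xi_t|\le\xi_t^2$. Therefore
$$|\log(\hat Z/Z(h))|\le\alpha/2+\alpha^2/4\le\alpha.$$
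This proves (a). ∎

### B.2 Step 2: Proof of Lemma 2

The tensors $X_i=x_i^{\otimes m}$ and $Y_i=v_i^{\otimes m}$ lie in the space of symmetric tensors, which has dimension $D$. They satisfy $\|X_i\|\le1$, $\|Y_i\|\le A^m$ and $\langle Y_i,X_j\rangle=\langle v_i,x_j\rangle^m$. For a set $I$ of indices, define the following operator on this space:
$$\Sigma_I=A^{-2m}\,\mathrm{Id}+\sum_{j\in I}X_jX_j^\top .$$
We construct sets $I_i\subseteq\{1,\dots,i\}$ of size at most $4D$, starting from $I_0=\emptyset$, such that $\det\Sigma_{I_i}\ge\frac32\det\Sigma_{I_{i-1}}$.

Write $\Sigma=\Sigma_{I_{i-1}}$. The hypotheses and the Cauchy–Schwarz inequality give
$$Y_i^\top\Sigma Y_i\le1+4D=\tau^{2m}\le\langle Y_i,X_i\rangle^2\le(Y_i^\top\Sigma Y_i)(X_i^\top\Sigma^{-1}X_i).$$
Thus $X_i^\top\Sigma^{-1}X_i\ge1$. Adding the index $i$ multiplies the determinant by $1+X_i^\top\Sigma^{-1}X_i\ge2$.

If the enlarged set $I$ has at most $4D$ elements, take $I_i=I$. Otherwise it has $4D+1$ elements. Since $\sum_{j\in I}X_j^\top\Sigma_I^{-1}X_j\le D$, some $j\in I$ has $X_j^\top\Sigma_I^{-1}X_j\le1/4$. Removing this $j$ multiplies the determinant by $1-X_j^\top\Sigma_I^{-1}X_j\ge3/4$, and we take $I_i=I\setminus\{j\}$.

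Finally, the inequality of arithmetic and geometric means gives
$$(3/2)^JA^{-2mD}\le\det\Sigma_{I_J}\le\big(\operatorname{tr}\Sigma_{I_J}/D\big)^D\le(A^{-2m}+4)^D.$$
Take logarithms and use $1/\log(3/2)\le3$. ∎

### B.3 Step 3: All labels are accurate

For the analysis, define a *corrected execution*. It has no cap on the number of labels. Whenever a labeling run returns $\hat Z$ with $|\log(\hat Z/Z(h))|>d^{-1/2}$, it replaces $\hat Z$ by $Z(h)$. The execution is finite, because Filter$(h)$ calls Value only on strictly longer prefixes.

In the corrected execution every label has logarithmic error at most $d^{-1/2}\le\zeta$. By Assumption 1, $\theta_t$ therefore stays in $\Theta_t$. A value returned in line 3 of Value has logarithmic error at most $4\zeta\tau+\zeta\le\log K$, and a label has error at most $\zeta\le\log K$. So Lemma 1 applies to every run.

Let $x_1,x_2,\dots$ be the features of the prefixes labeled at a fixed position $t$, in order. These labeling calls are never nested within one another. When the $i$-th begins, $\Theta_t$ therefore includes the constraints from all $j<i$. It also contains points $\theta^+,\theta^-$ with $\langle\theta^+-\theta^-,x_i\rangle>4\zeta\tau$. The vector $v_i=(\theta^+-\theta^-)/(4\zeta)$ satisfies
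$$\langle v_i,x_i\rangle>\tau,\qquad|\langle v_i,x_j\rangle|\le1\ \ (j<i),\qquad\|v_i\|_2\le\frac{2B\sqrt d}{4\zeta}\le Bd.$$
By Lemma 2, position $t$ receives at most $3D\log(1+4(Bd)^{2m})\le L$ labels.

There are thus at most $nL$ labeling runs. Number them by starting time and apply Lemma 1(a) to each. With probability at least $1-nL\delta\ge1-\varepsilon/25$, no correction occurs. On that event, the actual and corrected executions coincide.

### B.4 Step 4: The output law

We continue with the corrected execution and write $Z=Z(\varnothing)$. We have $eZ\le\bar Z\le eK^2Z$. Condition on everything before a given trial of Decode. Lemma 1(c) gives $\mathbb E\hat Z=Z$ and
$$\Pr(\text{accept and output }y)\le q^\star(y)\,Z/\bar Z.$$
By Lemma 1(a), Lemma 1(b) and Cauchy–Schwarz,
$$\mathbb E[\hat Z\,\mathbf 1\{\hat Z>eZ\}]\le\sqrt{e\delta}\,Z\le\varepsilon Z/3.$$
Since $\bar Z\ge eZ$, it follows that
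$$\Pr(\text{accept})\ge(1-\varepsilon/3)\,Z/\bar Z\ge1/(2eK^2).$$

Conditionally on acceptance, the output law is therefore pointwise at most $q^\star/(1-\varepsilon/3)$. Any such law is within $\varepsilon/3$ of $q^\star$ in TV, and so is any mixture of such laws. All $R$ trials are rejected with probability at most $\exp(-R/(2eK^2))\le\varepsilon/3$. Together with Step 3, the total error is at most $\varepsilon/3+\varepsilon/3+\varepsilon/25\le\varepsilon$.

### B.5 Step 5: Counting queries

The actual execution starts at most $nL+R$ runs of Filter. Each run makes at most $nN|\mathcal W|$ direct calls to Value, and each call makes one query of its own. Decode makes one further call. This proves the first bound.

Let $\Lambda=\log(e(1+d))$ and choose $m=\lceil(\zeta^2d/\Lambda^2)^{1/3}\rceil$. From $D\le(e(1+d/m))^m$ we obtain
$$\log D\le m\Lambda\le\Lambda+(\zeta^2d\Lambda)^{1/3},\qquad\tau\le(5D)^{1/(2m)}\le4\sqrt{1+d/m}.$$
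Consequently
$$\log K\le20\zeta+20\zeta\sqrt{d/m}\le20\zeta+20(\zeta^2d\Lambda)^{1/3}.$$
Substituting these bounds into $L$, $N$ and $R$ gives (3). If $\zeta$ was increased to $d^{-1/2}$, the resulting factor $\exp(O(\Lambda^{1/3}))$ is absorbed in the polynomial. ∎

## C Proof of Theorem 2

### C.1 Step 1: The instance

The tokens are three *letters* and the two commands `submit` and `quit`. A prefix is *open* if it contains only letters. Its *word* is obtained by repeatedly deleting pairs of equal adjacent letters. The reduced words are the vertices of the 3-regular tree, and the three letters move a word to its three neighbors.

At an open prefix of length $t$, each letter has probability $1/4$, `submit` has probability $2^{-t-3}$, and `quit` has the remaining probability. After the first command, all tokens are equally likely.

For each reduced word $z$ of length $H$, define a verifier $U_z$. It accepts exactly those sequences whose first command is `submit` and whose word just before that command is $z$. There are $3\cdot2^{H-1}\ge2^H$ such verifiers.

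Take $\lambda=1$ and $e^\mu=9\cdot8^{H+1}$, so that $\mu\le7H$. If $P(h)$ is the probability that a base rollout from $h$ passes, then
$$Z(h)=1+(e^\mu-1)P(h).\tag{5}$$
Writing $z$ and submitting it shows that $P(\varnothing)\ge4^{-H}2^{-H-3}=8^{-H-1}$. The passing sequences thus have total tilted weight at least $9$, and the others have total weight at most $1$. This proves (ii).

For (iii), fix the algorithm's randomness and answer every verifier call with "fail". Its calls and outputs form at most $Q+k$ sequences, and each passes at most one $U_z$. For every other $z$, the true execution is this one and it fails. Averaging over a uniform $z$ and over the randomness proves (iii), provided that the features do not depend on $z$.

It remains to construct such features. If $\zeta\ge7H$, take $\chi=0$, since $0\le\log Z\le\mu\le7H$. So assume $\zeta<7H$. The hypothesis on $H$ then gives
$$\zeta^2d\ge(63H)^3,\qquad\text{and hence}\qquad d\ge36H.\tag{6}$$

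### C.2 Step 2: The potential varies slowly on the tree

Let $N_j(v,z)\le3^j$ be the number of walks of length $j$ from $v$ to $z$. An open prefix $h$ of length $t<n$ with word $v$ has
$$P(h)=2^{-t-3}\sum_{j=0}^{n-1-t}8^{-j}N_j(v,z).$$
The infinite sum $\sum_{j\ge0}8^{-j}N_j(v,z)$ depends only on the distance $s=\mathrm{dist}(v,z)$. Call it $G(s)$, and note that $0<G(s)\le8/5$.

If $v'$ is a neighbor of $v$, then $N_{j+1}(v,z)\ge N_j(v',z)$. Hence $1/8\le G(s+1)/G(s)\le8$. The function
$$F_t(s)=\log\big(1+(e^\mu-1)2^{-t-3}G(s)\big)$$
therefore satisfies
$$0\le F_t(s)\le\mu,\qquad|F_t(s+1)-F_t(s)|\le\log8.\tag{7}$$
Passing to the infinite sum increases $P(h)$ by at most $\sum_{j\ge n-t}2^{-t-j-3}\le2^{-n}$. By (5) and the hypothesis on $n$,
$$|\log Z(h)-F_t(\mathrm{dist}(v,z))|\le e^\mu2^{-n}\le\zeta/2.\tag{8}$$

### C.3 Step 3: A factorization of norm $O(H)$

If the longest common prefix of $v$ and $z$ has length $j$, then $\mathrm{dist}(v,z)=|v|+H-2j$. Telescoping gives
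$$F_t(\mathrm{dist}(v,z))=F_t(|v|+H)+\sum_{i=1}^{\min(|v|,H)}c_i\,\mathbf 1\{v^i=z^i\},$$
where $c_i=F_t(|v|+H-2i)-F_t(|v|+H-2i+2)$. These coefficients do not depend on $z$, and $c_i^2\le18$ by (7).

Take orthonormal vectors $e_u$, for reduced words $u$ of length at most $H$, together with further orthonormal vectors $e'_u$, for those of length exactly $H$. Set
$$\vartheta_z=\sqrt H\,e_\varnothing+\sum_{i=1}^He_{z^i}+\sqrt H\,e'_z .$$
For an open prefix $h$ of length $t$ with word $v$, set
$$\phi(h)=\frac{F_t(|v|+H)}{\sqrt H}\,e_\varnothing+\sum_{i=1}^{\min(|v|,H)}c_i\,e_{v^i}.$$
If the first command in $h$ submits a word $v$ of length $H$, set $\phi(h)=\mu e'_v/\sqrt H$. In all other cases, set $\phi(h)=0$.

On open prefixes, $\langle\vartheta_z,\phi(h)\rangle=F_t(\mathrm{dist}(v,z))$. On the others, the verdict is already decided and the inner product equals $\log Z(h)\in\{0,\mu\}$. By (7) and (8), for all $z$ and $h$,
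$$|\log Z(h)-\langle\vartheta_z,\phi(h)\rangle|\le\zeta/2,\qquad\|\vartheta_z\|^2=3H,\qquad\|\phi(h)\|^2\le67H.\tag{9}$$

### C.4 Step 4: Projection to $d$ dimensions

For reduced words $z,z'$ of length $H$, let $E_{z,z'}$ be the span of $e'_z$, $e'_{z'}$ and all $e_u$ with $u$ a prefix of $z$ or $z'$. There are at most $9^H$ such spaces, each of dimension at most $2H+3\le5H$. For every $z$ and $h$, one of them contains both $\vartheta_z$ and $\phi(h)$: obtain $z'$ by truncating or extending the word that defines $\phi(h)$.

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). If a $d\times b$ matrix with $b\le d$ has independent $\mathcal N(0,1/d)$ entries, then with probability at least $1-2e^{-x^2/2}$ all its singular values lie within $(\sqrt b+x)/\sqrt d$ of $1$.

Let $\Pi$ be such a Gaussian map from our whole space to $\mathbb R^d$. Apply the bound to its restriction to each $E_{z,z'}$, with $x=3\sqrt H$. Since $2\cdot9^He^{-9H/2}<1$, there is one $\Pi$ for which all these singular values lie within $5.3\sqrt{H/d}$ of $1$. This quantity is at most $1$ by (6), so the squared singular values lie within $16\sqrt{H/d}$ of $1$. By (9) and (6),
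$$|\langle\Pi\vartheta_z,\Pi\phi(h)\rangle-\langle\vartheta_z,\phi(h)\rangle|\le16\sqrt{H/d}\cdot15H=\frac{240H^{3/2}}{\sqrt d}\le\frac\zeta2 .$$

Finally, put $\chi(h)=\Pi\phi(h)/(2\sqrt{67H})$ and $\theta=2\sqrt{67H}\,\Pi\vartheta_z$. Then $\|\chi(h)\|_2\le1$, $\|\theta\|_2\le60H$, and the total error is at most $\zeta$. The features do not depend on $z$. This proves (i). ∎

## D Proof of Theorem 3

### D.1 Step 1: A branching sampler

Define a random tree $T(h)$ rooted at $h$. Independently for each $w$, every node $u$ with $|u|<n$ has a Poisson number of children labeled $uw$, with mean $a(w\mid u)f(uw)/f(u)$. Nodes of length $n$ are called *leaves*. The sampler generates independent copies of $T(\varnothing)$ until it has $M$ leaves, and outputs one of the first $M$ uniformly at random.

**Lemma 3.** *Let*
$$\beta=\mathbb E_{y\sim q^\star}\min\Big\{1,\frac1M\sum_{t<n}\frac{Z(y^t)}{f(y^t)}\Big\}.$$
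*The output is within $\beta$ of $q^\star$ in TV. If $\beta\le1/2$, the expected number of nodes generated is at most $4M\sum_{t\le n}A_t/Z(\varnothing)$.*

*Proof.* Multiplying means along paths shows that $T(h)$ has $Z(h)/f(h)$ leaves on average, and that $T(\varnothing)$ has $\sum_tA_t/f(\varnothing)$ nodes on average. Let $X$ count the leaves of $T(\varnothing)$, let $X_y$ count those labeled $y$, and put $z=\mathbb EX$.

A Poisson variable $P$ satisfies $\mathbb E[P\varphi(P-1)]=\mathbb EP\cdot\mathbb E\varphi(P)$. So summing over a distinguished child contributes the Poisson mean as a factor. What remains after removing that child's subtree is an independent tree with the original law. Applying this at the $n$ steps of $y$ gives, for every $\varphi\ge0$,
$$\mathbb E[X_y\varphi(X)]=z\,q^\star(y)\,\mathbb E\varphi(1+X'_y).\tag{10}$$
Here $X'_y$ is the total number of leaves in independent trees $T(y^0),\dots,T(y^{n-1})$. Its mean is $\sum_{t<n}Z(y^t)/f(y^t)$.

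Let $\sigma_j$ be the number of trees needed to collect $j$ leaves. Equivalently, $\sigma_j$ counts the trees preceded by fewer than $j$ leaves. Wald's identity gives $\mathbb E\sigma_j\ge j/z$. A tree with $X$ leaves has all of them among the first $M$ if fewer than $M-X+1$ leaves precede it. Each tree is independent of its predecessors, so (10) and Jensen's inequality give
$$M\Pr(\text{output}=y)\ge\frac{\mathbb E[X_y(M-X+1)_+]}{z}=q^\star(y)\,\mathbb E(M-X'_y)_+\ge q^\star(y)\,(M-\mathbb EX'_y)_+ .$$
Summing the deficits over $y$ proves the TV bound.

By (10) and Markov's inequality,
$$\mathbb E\min\{X,M\}\ge\mathbb E[X\mathbf 1\{X\le M\}]\ge z(1-\beta).$$
The values of $\min\{X,M\}$ over the first $\sigma_M$ trees sum to at most $2M$. Wald's identity gives $\mathbb E\sigma_M\le4M/z$ when $\beta\le1/2$. Applying it once more, to the tree sizes, bounds the number of nodes. ∎

### D.2 Step 2: Upper bounds

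We choose $M$ so that $\beta\le\varepsilon/2$, and stop the sampler at $2/\varepsilon$ times the node bound of Lemma 3. By Markov's inequality, the total error is at most $\varepsilon$. Each node costs at most $|\mathcal W|+1$ queries.

For $r>0$, the inequality $\min\{1,\sum_tx_t\}\le\sum_tx_t^r$ gives $\beta\le n\kappa M^{-r}$. Take $M=\lceil(2n\kappa/\varepsilon)^{1/r}\rceil$. The cost is $O(nM)=O(n^{1+1/r})$.

For $r=0$, run the sampler with a smoothed estimate $\tilde f$. Keep $\tilde f=f$ at lengths $0$ and $n$, and in between set
$$\tilde f(hw)=f(hw)+\frac{\tilde f(h)}{|\mathcal W|\,a(w\mid h)}.$$
Its level sums satisfy $\tilde A_t\le(t+1)\kappa Z(\varnothing)$.

Put $\rho_t=\log(Z(y^t)/\tilde f(y^t))$ for $t<n$. We have $\rho_0\le\kappa$. Since $a(w\mid h)Z(hw)\le Z(h)$, we also have $\rho_{t+1}\le\rho_t+\log|\mathcal W|$.

Let $b\ge\kappa$. If some $\rho_t$ reaches $2b$, then at least $b/\log|\mathcal W|$ positions have $\rho_t\ge b$. As $\tilde f\ge f$, this forces
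$$\sum_{t<n}\log^+\frac{Z(y^t)}{f(y^t)}\ge\frac{b^2}{\log|\mathcal W|}.$$
By Assumption 2, this event has probability at most $n\kappa\log|\mathcal W|/b^2$. Take
$$b=\max\big\{\kappa,\ 2\sqrt{n\kappa\log|\mathcal W|/\varepsilon}\big\},\qquad M=\lceil4ne^{2b}/\varepsilon\rceil.$$
Then $\beta\le\varepsilon/2$, and the cost is $O(n^2M)=\exp(O(\sqrt n))$.

### D.3 Step 3: Lower bounds

Let $p$ be uniform on two tokens and let $\lambda=1$. Put $\ell=\lfloor(1+1/r)\log_2n\rfloor$ if $r>0$, and $\ell=\lfloor\sqrt n\rfloor$ if $r=0$. For large $n$ we have $2\ell\le n$ and $x:=n2^{-\ell}\le1$.

Give each prefix an independent, uniformly random *secret* next token. The *streak* of a prefix is the number of consecutive secret tokens at its end. A prefix is *marked* if it or one of its ancestors has streak at least $\ell$. The verifier accepts the marked sequences.

Let $P(h)$ be the base pass probability. An unmarked prefix with streak $j$ has $P(h)\le2^{j-\ell}+x$. For a lower bound at the root, consider for each $i\le n-\ell$ the event that token $i$ is not secret and the next $\ell$ tokens are. Any two of these events are disjoint or independent. Their probabilities sum to some $s\in[x/4,1/2]$. Hence $P(\varnothing)\ge s-s^2/2\ge x/6$.

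Take $c:=e^\mu-1=54/x$, so that $Z=1+cP$ and $q^\star$ passes with probability at least $9/10$. Below length $n$, set $f=1+c$ on marked prefixes and $f=1+cx$ on unmarked ones. Then $A_t\le1+2cx\le12Z(\varnothing)$.

On marked prefixes, $Z/f=1$. On an unmarked prefix with streak $j<\ell$, we have $Z/f\le1+2^j/n$. The $q^\star$-probability that $y^t$ is such a prefix is at most
$$2^{-j}\,\frac{1+cx(1+2^j/n)}{1+cx/6}\le6\Big(2^{-j}+\frac1n\Big).$$
If $2^j\le n$, the ratio is at most $2$. Otherwise it is at most $2^{j+1}/n$, and the probability is at most $12/n$. The choice of $\ell$ now gives
$$\mathbb E(Z/f)^r\le2+\frac{12}{n}\cdot\frac{(2^\ell/n)^r}{1-2^{-r}}\le2+\frac{12}{1-2^{-r}}\qquad(r>0),$$
$$\mathbb E\log^+(Z/f)\le1+\frac{12\ell^2}{n}\le13\qquad(r=0).$$
So Assumption 2 holds with a constant $\kappa(r)$, for every choice of the secrets.

Fix the randomness of a sequential algorithm that makes at most $Q$ queries, and answer it as if no prefix were marked. Its queries and the nonempty prefixes of its output form a set of at most $Q+n$ prefixes. This set is independent of the secrets and contains every nonempty ancestor of each of its members. Each member has streak at least $\ell$ with probability at most $2^{-\ell}$. If none does, the true execution is this one and it fails.

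Success with probability $1/2$ on every instance therefore requires $Q\ge2^{\ell-1}-n$. This is $\Omega(n^{1+1/r})$ for $r>0$ and $\exp(\Omega(\sqrt n))$ for $r=0$. ∎
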